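\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{How Much Do Merged Trials Falsify?\\ Volume And Entropy In The Causal Marginal Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilities of Causation are seldom identified, but trials of different treatments with a common outcome can be merged to rule out structural causal models (SCMs). Sani, Mastakouri and Janzing proposed to score such evidence by the entropy of the maximum entropy (MaxEnt) SCM, as a proxy for the size of the set of SCMs that survive. We ask how large this set is, and whether entropy tracks its size. For $d$ binary treatments, we determine its volume per dimension up to an error exponentially small in $d$. It equals the largest fraction of the population whose outcomes could be pure noise. We then find the exact range of the maximal conditional entropy of the outcome, given this fraction. For trials with equal arms, it follows that the fraction determines the MaxEnt score up to a factor of two, and two is optimal. For unequal arms there is a dichotomy: the score ranks datasets correctly up to a constant factor if and only if the total squared imbalance stays bounded. Unequal arms also affect counterfactuals. Many trials that show no effect at all move the MaxEnt estimate of the Probability of Necessity and Sufficiency to an explicit limit, which does not depend on how unequal their arms are.
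\end{abstract}

\section{Introduction}

Probabilities of Causation describe whether a treatment changed the outcome of an individual. Even a randomised trial only bounds them \cite{tian}, because many SCMs reproduce its results. A trial of a \emph{different} treatment on the same outcome can exclude some of these SCMs. This is the Causal Marginal problem of Gresele et al.\ \cite{gresele}, and it leads to tighter symbolic bounds \cite{sani,sani2}.

When several external datasets are available, one would like to know which of them is the most informative. Sani, Mastakouri and Janzing \cite{sani} rank datasets by the entropy of the MaxEnt SCM, and use the same SCM for point estimates. Their reasoning is that a low maximal entropy indicates a small set of admissible SCMs. They caution that the reverse implication fails for general convex sets. The size of the admissible set is not computed there, so the argument leaves a basic question: \emph{how much of the space of SCMs does a collection of trials falsify, and does entropy measure it?}

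We answer this for independent binary treatments and a binary outcome. The admissible SCMs form a polytope of dimension nearly $2^{2^d}$, but its volume is governed by one number $t\in[0,1]$, which we call the strength of the dataset. We determine exactly which conditional entropies can accompany each $t$. If every trial has equal arms, this justifies the MaxEnt score and supplies the reverse implication. If many trials have unequal arms, the score mostly reflects the entropy of the treatment assignment. It can then prefer a dataset to one that is stronger by an arbitrarily large factor. Weighting the entropy by the design removes this defect.

Apart from \cite{sani}, the closest causal work is \cite{gresele}, which measures falsification numerically, through the area of a two-dimensional projection of the polytope for $d=2$. Conditional entropy is maximised to merge datasets in \cite{mejia}. In convex geometry, the volume of a general polytope can be estimated by an optimisation over that polytope, using independent exponential variables \cite{barvinok,bh}; see \cite{gv} for related limit theorems. We borrow this device and evaluate the result for the causal polytope. Our comparison with entropy rests on Szarek's sharp Khintchine inequality \cite{szarek}, which we extend to biased coins. To our knowledge, the volume formula, the comparison and the behaviour of the MaxEnt SCM under unequal arms are new.

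Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:volume} computes the volume. Section \ref{sec:entropy} compares it with entropy and with the width of the counterfactual bounds. Section \ref{sec:estimates} treats MaxEnt point estimates, and Section \ref{sec:discussion} discusses consequences and limitations. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $V=(V_1,\dots,V_d)$ be independent binary treatments with $\theta_i=\PP(V_i=1)\in(0,1)$. The treatment of interest is $X=V_1$, and $Y=(V_2,\dots,V_d)$ collects the others. We call the law $\mu$ of $V$ the \emph{design}, and put
\[
\kappa=\min_i\min\{\theta_i,1-\theta_i\},\qquad B=\sum_i(2\theta_i-1)^2 .
\]
The design is \emph{balanced} if $B=0$. Expectations of functions on $\{0,1\}^d$ refer to $\mu$, and $\E[f;S]$ means $\E[f\mathbf 1_S]$.

We code the outcome as $Z\in\{-1,+1\}$. In the response function representation, an SCM is a probability vector $\mathbf c$ on the $M=2^{2^d}$ functions $h:\{0,1\}^d\to\{-1,+1\}$. An individual draws $h$ from $\mathbf c$, independently of $V$, and has outcome $Z=h(V)$. The \emph{kernel} of the SCM is
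\[
F(v)=\E[Z\mid V=v]=\sum_h c_h\,h(v).
\]
Every function $F:\{0,1\}^d\to[-1,1]$ is the kernel of some SCM.

A \emph{dataset} is the list of marginals $\PP(V_i,Z)$, $i=1,\dots,d$. As in \cite{gresele,sani}, these are known exactly and come from one joint distribution. Knowing them amounts to knowing the design and $\E[\ell F]$ for every affine function $\ell$ of $v$. SCMs and kernels that reproduce the dataset are \emph{admissible}. The admissible SCMs form a polytope $\cC$, which lies in an affine space of dimension $D=M-d-2$.

The Probability of Necessity and Sufficiency is $\mathrm{PNS}=\PP(h(1,Y)=+1,\ h(0,Y)=-1)$. With $p_x=\PP(Z=+1\mid X=x)$, the bounds of \cite{tian} can be written as
\begin{equation}\label{eq:tp}
0\le \mathrm{PNS}-(p_1-p_0)_+\le q,\qquad q=\min\{p_0,p_1,1-p_0,1-p_1\}.
\end{equation}
The middle term is the smaller of the probability of benefit, which is PNS, and the probability of harm, $\PP(h(1,Y)=-1,\ h(0,Y)=+1)$.

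A sign with mean $x$ has entropy $1-\varphi(x)$ bits, where
\begin{equation}\label{eq:phi}
\varphi(x)=\frac1{\ln 2}\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad \frac{x^2}{2}\le\varphi(x)\le x^2 .
\end{equation}
Among SCMs with a given kernel, the entropy $H(\mathbf c)$ is largest exactly when the values $h(v)$ are independent. The entropy that the dataset removes from the MaxEnt SCM is therefore
\[
\Delta=2^d-\max_{\mathbf c\in\cC}H(\mathbf c)=\min_{F\text{ admissible}}\ \sum_v\varphi(F(v)).
\]
The ranking proposed in \cite{sani} is the ranking by $\Delta$. We also consider the weighted version
\[
J=1-\max_{\mathbf c\in\cC}H(Z\mid V)=\min_{F\text{ admissible}}\ \E\,\varphi(F).
\]
For balanced designs, $J=2^{-d}\Delta$.

\section{The Volume Of The Admissible Set}\label{sec:volume}

Datasets with the same design give parallel sections of the simplex, so their volumes can be compared. As a reference we use the polytope $\cC_0$ of the dataset in which every arm of every trial has success rate $1/2$. The quantity
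\[
R=\left(\frac{\vol_D\cC}{\vol_D\cC_0}\right)^{1/D}
\]
is the factor by which $\cC_0$ must be scaled to match the volume of $\cC$.

\begin{definition}[strength of a dataset]
The strength $t$ is the minimum of $\max_v|F(v)|$ over admissible kernels $F$.
\end{definition}

Equivalently, $1-t$ is the largest fraction of individuals whose outcomes could be fair coin tosses under every combination of treatments. The following standard duality gives a second description.

\begin{lemma}[matching moments]\label{lem:dual}
Let $S\subseteq\{0,1\}^d$, let $\lambda\ge0$, and let $F_0$ be a real function on $\{0,1\}^d$. The following are equivalent.
\begin{enumerate}
\item Some $F$ with $|F|\le\lambda\mathbf 1_S$ has $\E[\ell F]=\E[\ell F_0]$ for all affine $\ell$.
\item $\E[\ell F_0]\le\lambda\,\E[|\ell|;S]$ for all affine $\ell$.
\end{enumerate}
In particular, for any admissible $F$,
\begin{equation}\label{eq:dual}
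t=\max\{\E[\ell F]:\ \ell\text{ affine},\ \E|\ell|=1\}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:volume}
Every dataset satisfies $R\ge1-t$. If $\omega=\kappa^{-1}\max_v\mu(v)$ is less than $1$, then
\[
1-t\ \le\ R\ \le\ (1-t+\omega)\,(2e/\omega)^{\omega}.
\]
\end{theorem}

Since $\omega\le(1-\kappa)^d/\kappa$, the two bounds agree up to an error that is exponentially small in $d$ for fixed $\kappa$, uniformly over datasets. For twelve balanced trials the error is below $0.006$.

The lower bound only counts SCMs in which one fixed subpopulation, of size $t$, produces all departures from the success rate $1/2$. The theorem says that these SCMs already account for the volume per dimension. From now on we use $t$ to measure how much a dataset falsifies.

\section{Entropy As Strength Of Evidence}\label{sec:entropy}

\subsection{Relating Volume To Conditional Entropy}

The upper bound in Theorem \ref{thm:volume} and the results of this section use the following inequality. For $\kappa=1/2$ it is Szarek's theorem \cite{szarek}, from which we derive it. Khintchine inequalities for biased coins were studied in \cite{ole}; we know of no reference for the exact constant below.

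\begin{lemma}[sharp Khintchine inequality for biased coins]\label{lem:khintchine}
Every affine $\ell$ satisfies $(\E|\ell|)^2\ge\kappa\,\E[\ell^2]$. Equality holds for the indicator of an arm of probability $\kappa$.
\end{lemma}

\begin{theorem}\label{thm:range}
For every design and every dataset,
\[
\kappa\,\varphi(t)\ \le\ J\ \le\ \varphi(t).
\]
For every design, each pair $(t,J)$ with $t\in[0,1]$ that satisfies these inequalities is attained by some dataset.
\end{theorem}

The constants do not depend on the number of trials. For a balanced design the theorem reads
\[
\tfrac12\varphi(t)\le2^{-d}\Delta\le\varphi(t).
\]
So a dataset whose MaxEnt score is more than twice that of another is the stronger one. Combining the two theorems with \eqref{eq:phi} also gives $R\ge1-2\sqrt{2^{-d}\Delta}$ for every balanced design. For these polytopes, nearly maximal entropy does force a large volume per dimension. Within the factor of two, the two rankings can disagree.

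\begin{example}[one effect against two]
Take a balanced design with $d\ge3$ and put $\varepsilon_i=2V_i-1$. The kernels $t\varepsilon_2$ and $t(\varepsilon_2+\varepsilon_3)/2$ both give $p_0=p_1=1/2$. Both datasets have strength $t$, by \eqref{eq:dual} with $\ell=\varepsilon_2$ and $\ell=\varepsilon_2+\varepsilon_3$. The first has $J=\varphi(t)$ by Jensen's inequality. The second has $J=\varphi(t)/2$, since its kernel attains the lower bound of Theorem \ref{thm:range}.

With $t=0.8$ in the first and $t=0.9$ in the second, we get $J\approx0.53$ and $J\approx0.36$. Entropy prefers the first dataset. For large $d$, however, the first leaves $R\approx0.2$ and the second only $R\approx0.1$.
\end{example}

The simulations in \cite{sani} show that low entropy tends to accompany narrow counterfactual bounds. The next statement makes this quantitative.

\begin{proposition}[width of the sharp bounds]\label{prop:width}
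Let $w$ be the length of the interval of PNS values of admissible SCMs. Then $w\ge(1-t)/2$. If $\theta_1=1/2$, then also $w\le(1-J)/2$.
\end{proposition}

\subsection{The MaxEnt Score Under Unequal Allocation}

The score $\Delta$ gives every combination of treatments the same weight, whereas the trials mostly observe the probable combinations. MaxEnt can thus explain the data on few combinations and leave fair coins on the rest. To describe this for $B>0$, define
\[
H_V=-\E\ln\mu(V),\qquad \sigma^2=\Var\ln\mu(V),\qquad G(v)=\frac{\ln\mu(v)+H_V}{\sigma}.
\]
The function $G$ is affine, with mean $0$ and variance $1$. For a dataset with $t>0$, let $u^*$ be the largest $u$ such that some admissible kernel vanishes on $\{G<u\}$.

\begin{theorem}\label{thm:dichotomy}
Fix $\kappa_0>0$ and consider designs with $\kappa\ge\kappa_0$.
\begin{enumerate}
\item There is $c_0>0$, depending only on $\kappa_0$, such that every dataset satisfies
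\[
c_0\,e^{-3B/2}\varphi(t)\le2^{-d}\Delta\le\varphi(t).
\]
\item Take a sequence of designs with $B\to\infty$, and datasets whose strengths stay in a compact subset of $(0,1)$. Then $u^*$ is bounded and
\[
\ln\Delta=H_V-\sigma\,(u^*+o(1)).
\]
In particular, $2^{-d}\Delta\to0$.
\item Take a sequence of designs with $B\to\infty$, and any $K>1$. There are two sequences of datasets, all with $p_0=p_1=1/2$, whose strengths converge to $t',t''\in(0,1)$ and whose scores $\Delta',\Delta''$ satisfy
\[
t''\ge Kt'\qquad\text{and}\qquad\Delta'/\Delta''\to\infty .
\]
\end{enumerate}
\end{theorem}

Parts 1 and 3 give the dichotomy. For a family of designs with $\kappa\ge\kappa_0$, \textbf{there is a constant $K$ such that $\Delta'\ge\Delta''$ always implies $t''\le Kt'$ if and only if $B$ is bounded.} This is the condition of Kakutani's theorem \cite{kakutani}, applied to the design and the uniform distribution. It fails, for example, for a growing number of trials with $2{:}1$ allocation.

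Part 2 explains the failure. The leading term of $\ln\Delta$ is the entropy of the design, and the outcomes enter only at second order. The expansion has the form of Strassen's formula for the size of an optimal source code \cite{strassen}.

\section{MaxEnt Estimates Of Probabilities Of Causation}\label{sec:estimates}

Call the trial of $V_i$ \emph{null} if both arms have the same success rate. Null trials of other treatments leave the bounds \eqref{eq:tp} sharp, since every SCM for $X\to Z$ extends to one that ignores $Y$. One might expect them to leave the MaxEnt estimate unchanged as well.

Let $\Phi$ be the standard normal distribution function. Let $\Psi=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function, with $\Psi(0)=\Psi(1)=0$.

\begin{theorem}\label{thm:null}
Fix $\pi_x=\PP(X=x)\in(0,1)$ and $p_0,p_1\in(0,1)$. Suppose that the other $d-1$ trials are null and have a common allocation probability $\theta\in(0,1)$.

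If $\theta=1/2$, the MaxEnt SCM has $\mathrm{PNS}=p_1(1-p_0)$ for every $d$. For any fixed $\theta\ne1/2$, its PNS converges, as $d\to\infty$, to
\[
(p_1-p_0)_++s^*/4 .
\]
Here $s^*$ is the largest $s\in[0,2q]$ such that
\begin{equation}\label{eq:iso}
\Psi(s)\le2\min\Big\{\sum_x\pi_x\Psi\big(p_x-\tfrac s2\big),\ \sum_x\pi_x\Psi\big(1-p_x-\tfrac s2\big)\Big\}.
\end{equation}
Moreover $s^*\ge q$, so the limit lies in the second quarter of the interval given by \eqref{eq:tp}.
\end{theorem}

\begin{example}[null trials move the estimate]
Let $\pi_0=\pi_1=1/2$, $p_0=0.1$ and $p_1=0.2$, so that $\mathrm{PNS}\in[0.1,0.2]$. With balanced null trials, MaxEnt estimates $\mathrm{PNS}=0.18$ and a probability of harm of $0.08$. With unequal arms, \eqref{eq:iso} gives $s^*\approx0.16$, so these estimates tend to about $0.14$ and $0.04$. The limit is the same for a $51{:}49$ allocation as for a $9{:}1$ allocation.
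\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{Which entropy to use} Our results favour $J$ over $\Delta$. The two give the same ranking for balanced designs. For other designs, $J$ tracks the strength within the factor $1/\kappa$, however many trials are merged. By Jensen's inequality, adding a null trial changes neither $J$ nor the kernel that attains it.

\paragraph{Meaning of the volume} We measure volume in response function coordinates, where it is proportional to the density of the dataset under a uniform prior on SCMs. Other priors would lead to other notions of size. A degenerate conditional in the sense of \cite{sani} forces $t=1$, so strength does not distinguish among such datasets.

\paragraph{Few trials} Theorem \ref{thm:range}, Proposition \ref{prop:width} and the bound $R\ge1-t$ hold for every $d$. The matching upper bound on $R$ is uninformative for $d=2$. Parts 2 and 3 of Theorem \ref{thm:dichotomy} and Theorem \ref{thm:null} are limit statements, and we give no rates for them.

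\paragraph{Future work} We have not treated sampling error, dependent treatments or variables with more than two values. For treatments with several arms, the proof of Theorem \ref{thm:range} applies once the constant in Lemma \ref{lem:khintchine} is known.

\paragraph{Conclusion} Merging many trials shrinks the space of SCMs by the factor $1-t$ per dimension. Conditional entropy measures this reduction up to a sharp constant. The entropy of the MaxEnt SCM does so only while the total imbalance of the trials is bounded.

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Proof Of Lemma \ref{lem:dual}}

As $F$ ranges over functions with $|F|\le\lambda\mathbf 1_S$, the linear functionals $\ell\mapsto\E[\ell F]$ form a compact convex set. Its support function is $\ell\mapsto\lambda\E[|\ell|;S]$. The equivalence follows from the separation theorem. Taking $S=\{0,1\}^d$ and the smallest possible $\lambda$ gives \eqref{eq:dual}.

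\section{Proof Of Lemma \ref{lem:khintchine}}

Szarek's theorem \cite{szarek} states that $\E|\sum_ia_i\varepsilon_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for real $a_i$ and independent fair signs $\varepsilon_i$.

After relabelling arms, we may assume $\theta_i\le1/2$. Write $V_i=\delta_i(1+\varepsilon_i)/2$, where $\delta_i$ is Bernoulli$(2\theta_i)$ and all $\delta_i,\varepsilon_i$ are independent. For $\ell=\beta_0+2\sum_i\beta_iV_i$, put
\[
S=\beta_0+\sum_i\delta_i\beta_i,\qquad T=\Big(\sum_i\delta_i\beta_i^2\Big)^{1/2},\qquad f=\sqrt{S^2+T^2}.
\]
Then $\ell=S+\sum_i\delta_i\beta_i\varepsilon_i$, so $\E[\ell^2]=\E[f^2]$. Multiplying $S$ by a further fair sign does not change the law of $|\ell|$ given $\delta$. Szarek's theorem therefore gives $\E|\ell|\ge\E f/\sqrt2$. It remains to prove $(\E f)^2\ge2\kappa\,\E[f^2]$.

Let $f_i$ be $f$ with $\delta_i$ set to zero. The Efron--Stein inequality bounds $\Var f$ by the sum of the expected variances in the individual coordinates. Here it gives
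\begin{equation}\label{eq:es}
\Var f\le\sum_i(1-2\theta_i)\,\E(f-f_i)^2\le(1-2\kappa)\,\E\sum_i(f-f_i)^2 .
\end{equation}
We bound the last sum pointwise in two ways. It vanishes if $T=0$, so assume $T>0$.

First, $f$ is the Euclidean norm of $(S,\delta_1\beta_1,\dots,\delta_d\beta_d)$. Hence $(f-f_i)^2\le2\delta_i\beta_i^2$, and the sum is at most $2T^2$.

Second, $f^2-f_i^2=2S\delta_i\beta_i$, so $f_i^2\ge(|S|-T)^2$. The triangle inequality for the vectors $(|S|,T)$ and $(T,T)$ now gives $f+f_i\ge\sqrt2\,T$. Hence
\[
\sum_i(f-f_i)^2=\sum_i\frac{4S^2\delta_i\beta_i^2}{(f+f_i)^2}\le2S^2 .
\]

Averaging the two bounds shows that the sum is at most $f^2$. By \eqref{eq:es}, $\Var f\le(1-2\kappa)\E[f^2]$, as required. For the indicator of an arm of probability $\kappa$, both sides of the lemma equal $\kappa^2$.

\section{Proof For Theorem \ref{thm:volume}}

\subsection{Lower Bound}

If $t=0$, then $\cC=\cC_0$. Otherwise choose an admissible $F$ with $|F|\le t$, and an SCM $\mathbf c'$ with kernel $F/t$. Then $t\mathbf c'+(1-t)\cC_0\subseteq\cC$, so $R\ge1-t$.

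\subsection{Upper Bound}

We use two published facts. Marginals of log-concave functions are log-concave \cite{prekopa}. A log-concave probability density $f$ on $\mathbb R^r$ with mean $m$ satisfies $\sup f\le e^rf(m)$ \cite{fradelizi}.

Put $r=d+2$. Write $\cC=\{\mathbf c\ge0:\mathbf{Ac}=\mathbf b\}$, where the column of $\mathbf A$ indexed by $h$ is $(1,\E h,\E[V_1h],\dots,\E[V_dh])$. This matrix has rank $r$. The polytope $\cC_0$ corresponds to $\mathbf b_0=\mathbf{Au}$, where $u_h=1/M$ for all $h$.

For a positive vector $\mathbf a$, let $\mathbf E^{\mathbf a}$ have independent exponential coordinates with means $a_h$. As in \cite{bh}, the density of $\mathbf{AE}^{\mathbf a}$ at $\mathbf b$ is
\begin{equation}\label{eq:density}
f_{\mathbf a}(\mathbf b)=\det(\mathbf{AA}^\top)^{-1/2}\prod_ha_h^{-1}\int_{\cC}\exp\Big(-\sum_h\frac{c_h}{a_h}\Big)\,d\vol_D(\mathbf c).
\end{equation}

Let $\ell$ attain the maximum in \eqref{eq:dual}, and put $W_h=\E[\ell h]$. Then $|W_h|\le1$, $W_{-h}=-W_h$, and $\sum_hc_hW_h=t$ on $\cC$. Choose
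\[
\gamma=1-\omega,\qquad a_h=\frac{1-\gamma t}{M(1-\gamma W_h)} .
\]
The integrand in \eqref{eq:density} then equals $e^{-M}$ on all of $\cC$. The same is true for $\mathbf u$ on $\cC_0$. Consequently
\begin{equation}\label{eq:ratio}
R^D=\frac{f_{\mathbf a}(\mathbf b)}{f_{\mathbf u}(\mathbf b_0)}\,(1-\gamma t)^M\prod_h(1-\gamma W_h)^{-1}.
\end{equation}

\paragraph{The ratio of densities} With $\lambda=(1-\gamma t)/2$ we have $a_h\ge\lambda/M$. An exponential variable with mean $a$ is distributed as one with mean $a'\le a$ plus an independent non-negative variable. Indeed, the ratio of their Laplace transforms is
\[
\frac{1+a'z}{1+az}=\frac{a'}a+\Big(1-\frac{a'}a\Big)\frac1{1+az},
\]
which is again the Laplace transform of a probability distribution. Thus $\mathbf{AE}^{\mathbf a}$ is distributed as $\lambda\mathbf{AE}^{\mathbf u}$ plus an independent vector. It follows that $f_{\mathbf a}\le\lambda^{-r}\sup f_{\mathbf u}$ almost everywhere, and by log-concavity everywhere. Since $\mathbf b_0$ is the mean of $f_{\mathbf u}$,
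\[
f_{\mathbf a}(\mathbf b)/f_{\mathbf u}(\mathbf b_0)\le(2e)^r(1-\gamma t)^{-r}.
\]

\paragraph{The product} For uniformly random $h$, the values $h(v)$ are independent fair signs. By Lemma \ref{lem:khintchine},
\[
\frac1M\sum_hW_h^2=\sum_v\mu(v)^2\ell(v)^2\le\max_v\mu(v)\,\E[\ell^2]\le\omega .
\]
Pair $h$ with $-h$, and use $1-\gamma^2x\ge(1-\gamma^2)^x\ge\omega^x$ for $x\in[0,1]$. This gives
\[
\prod_h(1-\gamma W_h)^{-1}=\prod_h(1-\gamma^2W_h^2)^{-1/2}\le\omega^{-M\omega/2}.
\]

Substituting both bounds into \eqref{eq:ratio} yields
\[
R\le(1-\gamma t)\,(2e)^{r/D}\,\omega^{-M\omega/(2D)}.
\]
We have $2^{1-d}\le\omega<1$, so $d\ge2$. Then $r/D\le2^{1-d}\le\omega$ and $M\le2D$. Together with $1-\gamma t\le1-t+\omega$, this proves the theorem.

\section{Proof For Theorem \ref{thm:range}}

An admissible kernel with $|F|\le t$ shows that $J\le\varphi(t)$.

For the lower bound, let $F$ be any admissible kernel, and let $\ell$ attain \eqref{eq:dual}. Apply Jensen's inequality to the probability measure $|\ell|\mu$, then Cauchy--Schwarz, then Lemma \ref{lem:khintchine}. For every integer $k\ge1$,
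\[
t^k\le\big(\E|\ell F|\big)^k\le\E\big[|\ell|\,|F|^k\big]\le\big(\E[\ell^2]\,\E[F^{2k}]\big)^{1/2}\le\big(\kappa^{-1}\E[F^{2k}]\big)^{1/2}.
\]
So $\E[F^{2k}]\ge\kappa t^{2k}$ for all $k$. The coefficients in \eqref{eq:phi} are positive, and summing gives $\E\varphi(F)\ge\kappa\varphi(t)$.

For attainment, choose a treatment with an arm of probability $\kappa$. Take the kernel equal to $t$ on this arm and to some $\tau\in[0,t]$ on the other. Every kernel admissible for the resulting dataset has these two conditional means. The strength is therefore $t$, and Jensen's inequality gives $J=\kappa\varphi(t)+(1-\kappa)\varphi(\tau)$. Varying $\tau$ covers the whole range.

\section{Proof Of Proposition \ref{prop:width}}

The polytope $\cC_0$ contains the equal mixture of the two constant functions, which has $\mathrm{PNS}=0$. It also contains the equal mixture of the functions $\pm(2x-1)$, which has $\mathrm{PNS}=1/2$. As shown in the proof of Theorem \ref{thm:volume}, $\cC$ contains a translate of $(1-t)\cC_0$. Since PNS is linear in $\mathbf c$, we obtain $w\ge(1-t)/2$.

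Now let $\theta_1=1/2$. Take an admissible SCM with kernel $F$, and put $m=\mathrm{PNS}-(p_1-p_0)_+\ge0$. Benefit and harm both have probability at least $m$. Scale down their conditional probabilities given $Y=y$ to obtain functions $b(y)$ and $k(y)$ with $\E b=\E k=m$. Remove their contributions from the kernel:
\[
F'(x,y)=F(x,y)-(2x-1)\big(b(y)-k(y)\big).
\]
The remaining response types have total weight $1-b-k$, so $|F'|\le1-b-k$. The subtracted term has mean zero given $X$, because $\E b=\E k$. It has mean zero given $Y$, because $\theta_1=1/2$. Thus $F'$ is admissible, and $J\le\E|F'|\le1-2m$. Every admissible SCM therefore has $0\le m\le(1-J)/2$.

\section{Proof For Theorem \ref{thm:dichotomy}}

Constants in this section may depend on $\kappa_0$. Let $\xi_i$ be $V_i$ standardised to mean $0$ and variance $1$. These variables are independent and uniformly bounded. Expanding the fourth power gives
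\begin{equation}\label{eq:fourth}
\E[\ell^4]\le C\,(\E[\ell^2])^2\qquad\text{for all affine }\ell .
\end{equation}
The variance $\sigma^2=\sum_i\theta_i(1-\theta_i)\ln^2\frac{\theta_i}{1-\theta_i}$ lies between two positive multiples of $B$. Also $G=\sum_ig_i\xi_i$, with $\sum_ig_i^2=1$ and $\max_i|g_i|=O(1/\sigma)$. Hence $G$ converges in law to a standard normal variable when $B\to\infty$.

We first show that no affine function can be negligible on a band of values of $G$.

\begin{lemma}[affine functions on a band]\label{lem:band}
Let $B\to\infty$, let $u$ vary in a bounded set, and fix $\eta>0$. There is $c>0$ such that, eventually, every affine $\ell$ satisfies
\[
\E\big[|\ell|;\ u\le G<u+\eta\big]\ge c\,(\E[\ell^2])^{1/2}.
\]
\end{lemma}

\paragraph{Proof} Suppose not. Along a subsequence, there are then functions $\ell=m+\sum_ja_j\xi_j$ with $m^2+\sum_ja_j^2=1$ for which the left side tends to zero. We may assume that $u$, $m$ and $\rho=\sum_ja_jg_j$ converge, and we use the same letters for the limits. Note that $\rho^2\le1-m^2$.

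Fix a real $z$, and let $\chi_j=e^{\mathrm izg_j\xi_j}$. Taylor expansion gives, uniformly in $j$,
\[
m_j:=\frac{\E[\xi_j\chi_j]}{\E\chi_j}=\mathrm izg_j+O(g_j^2),\qquad
v_j:=\frac{\E[\xi_j^2\chi_j]}{\E\chi_j}-m_j^2=1+O(|g_j|).
\]
By independence, and since $\sum_j|a_j|g_j^2\le\max_j|g_j|\to0$,
\[
\E[\ell^2e^{\mathrm izG}]=\E[e^{\mathrm izG}]\Big(\big(m+\sum_ja_jm_j\big)^2+\sum_ja_j^2v_j\Big)
\longrightarrow e^{-z^2/2}\big((m+\mathrm iz\rho)^2+1-m^2\big).
\]
The limit is the characteristic function of the probability density
\[
\big((m+\rho g)^2+1-m^2-\rho^2\big)\,\Phi'(g),
\]
which vanishes at no more than one point. By L\'evy's continuity theorem, $\E[\ell^2;S]$ has a positive limit, where $S=\{u\le G<u+\eta\}$. On the other hand, H\"older's inequality and \eqref{eq:fourth} give
\[
\E[\ell^2;S]\le\E[|\ell|;S]^{2/3}\,\E[\ell^4]^{1/3}\to0 .
\]
This contradiction proves the lemma.

\subsection{Part 1}

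The upper bound follows from an admissible kernel with $|F|\le t$. For the lower bound, let $F$ be the MaxEnt kernel, let $\ell$ attain \eqref{eq:dual}, and put $L=2^d\mu$. By Cauchy--Schwarz and \eqref{eq:phi},
\[
t^2=\Big(2^{-d}\sum_vL\,\ell F\Big)^2\le\Big(2^{-d}\sum_vF^2\Big)\E[L\ell^2]\le2^{1-d}\Delta\,\big(\E[L^2]\,\E[\ell^4]\big)^{1/2}.
\]
Here $\E[L^2]=\prod_i\big(1+3(2\theta_i-1)^2\big)\le e^{3B}$. Moreover $\E[\ell^4]\le C/\kappa^2$, by \eqref{eq:fourth} and Lemma \ref{lem:khintchine}. The claim follows from $\varphi(t)\le t^2$.

\subsection{Part 2}

\paragraph{Boundedness of $u^*$} For $a>0$ and affine $\ell$, Cauchy--Schwarz, Chebyshev's inequality and Lemma \ref{lem:khintchine} give
\begin{equation}\label{eq:tail}
\E\big[|\ell|;\ |G|\ge a\big]\le\frac{\E|\ell|}{a\sqrt\kappa}.
\end{equation}
Take $a=1/(\sqrt\kappa(1-t))$. Then $\E[\ell F]\le t\,\E|\ell|\le\E[|\ell|;G\ge-a]$ for admissible $F$. Lemma \ref{lem:dual} shows that $u^*\ge-a$. If $u^*>0$, apply \eqref{eq:tail} with $a=u^*$ to the maximiser in \eqref{eq:dual}. This gives $t\le1/(u^*\sqrt\kappa)$, so $u^*$ is also bounded above.

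\paragraph{Upper bound on $\Delta$} Each $v$ with $G(v)\ge u^*$ has $\mu(v)\ge e^{-H_V+\sigma u^*}$. Some admissible kernel is supported on these points, and $\varphi\le1$. Hence $\Delta\le e^{H_V-\sigma u^*}$. By Pinsker's inequality $H_V\le d\ln2-B/2$, so
\[
2^{-d}\Delta\le e^{-B/2+O(\sqrt B)}\to0 .
\]

\paragraph{Lower bound on $\Delta$} Fix $\eta>0$, and suppose that $\Delta\le e^{H_V-\sigma(u^*+3\eta)}$ along a subsequence. Let $F$ be the MaxEnt kernel, and put $F_0=F\,\mathbf 1\{G<u^*+2\eta\}$. By \eqref{eq:phi},
\[
\E[F_0^2]\le e^{-H_V+\sigma(u^*+2\eta)}\cdot2\Delta\le2e^{-\sigma\eta}\to0 .
\]
Let $S=\{u^*+\eta\le G<u^*+2\eta\}$. By Cauchy--Schwarz and Lemma \ref{lem:band}, eventually $\E[\ell F_0]\le\E[|\ell|;S]$ for all affine $\ell$. Lemma \ref{lem:dual} provides $F_1$ with $|F_1|\le\mathbf 1_S$ and the same moments as $F_0$.

The functions $F-F_0$ and $F_1$ have disjoint supports, so $F-F_0+F_1$ is an admissible kernel. It vanishes on $\{G<u^*+\eta\}$, contrary to the definition of $u^*$. Since $\eta$ was arbitrary, Part 2 follows.

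\subsection{Part 3}

Let $\tilde G=\sum_{i\ge3}g_i\xi_i$, so that $G-\tilde G\to0$ uniformly. Write $\bar\Phi=1-\Phi$. For $u>0$ put
\[
t'=\frac{2\bar\Phi(u)}{u},\qquad t''=\bar\Phi\Big(u+\frac1u\Big).
\]
As $u\to\infty$, both tend to zero and $t''/t'\sim u/(2e)$. Fix $u$ such that $t'<1$ and $t''\ge Kt'$.

\paragraph{The weaker dataset} Let $m=\E\sign\tilde G$, which tends to zero. Generate the dataset from
\[
F'=t'\,\frac{\sign\tilde G-m}{1+|m|}.
\]
Its strength is at most $t'$ and at least $\E[\tilde GF']/\E|\tilde G|=t'/(1+|m|)$. Every admissible $F$ has $\E F=0$ and $\E[GF]\to t'\sqrt{2/\pi}$. If such an $F$ vanished on $\{G<u\}$, we would have
\[
\E[GF]=\E[(G-u)F]\le\E(G-u)_+\longrightarrow\Phi'(u)-u\bar\Phi(u)\le\frac{\bar\Phi(u)}u=\frac{t'}2 .
\]
Since $\sqrt{2/\pi}>1/2$, this is eventually impossible. Hence $u^*<u$.

\paragraph{The stronger dataset} Let $k(V_2)$ have mean zero and $\max|k|=1$. Generate the dataset from
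\[
F''=k(V_2)\,\mathbf 1\{\tilde G\ge u+1/u\}.
\]
The kernel $\PP(\tilde G\ge u+1/u)\,k(V_2)$ gives the same dataset. It lists the means in the two arms of $V_2$, so the strength is exactly $\PP(\tilde G\ge u+1/u)$, which tends to $t''$. The support of $F''$ shows that $u^*\ge u+1/u-o(1)$.

Both $F'$ and $F''$ have mean zero and do not depend on $X$, so $p_0=p_1=1/2$. Part 2 now gives $\ln(\Delta'/\Delta'')\ge\sigma(1/u-o(1))\to\infty$.

\section{Proof For Theorem \ref{thm:null}}

The kernel $F(x,y)=2p_x-1$ is admissible. If $\theta=1/2$, it is the MaxEnt kernel, by Jensen's inequality within each arm of $X$. Independence of the values $h(v)$ then gives $\mathrm{PNS}=p_1(1-p_0)$.

Let $\theta\ne1/2$. If $p_0=p_1=1/2$, the MaxEnt kernel is zero, $\mathrm{PNS}=1/4$ and $s^*=1$, as claimed. We exclude this case from now on. In this proof, $G$ and $\sigma$ are formed from the law of $Y$ alone.

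\subsection{The Limit Of The MaxEnt Kernel}

Some admissible kernel has all its values in $(-1,1)$, and $\varphi$ has infinite slope at $\pm1$. Hence the MaxEnt kernel $F$ also has values in $(-1,1)$. The Lagrange conditions give $F=\tanh(\mu\ell)$ for a non-zero affine $\ell$. By strict convexity $F$ is unique, so it is symmetric in the coordinates of $y$, and so is $\ell$. We can therefore write
\begin{equation}\label{eq:tanh}
F(x,y)=\tanh\Big(\pi_x\,e^{\sigma(G(y)-u)}\big(\alpha_x+\beta G(y)\big)\Big),
\end{equation}
with a unit vector $(\alpha_0,\alpha_1,\beta)$ and a real $u$, both depending on $d$.

It suffices to show that every subsequence has a further subsequence along which PNS has the stated limit. We may thus assume that $(\alpha_0,\alpha_1,\beta)$ converges to a unit vector and that $u$ converges in $[-\infty,\infty]$. We keep the same letters for the limits and put $\ell_x(g)=\alpha_x+\beta g$.

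Since $G$ is asymptotically normal, we may also assume that the signed measures $\E[F(x,Y);G\in\cdot\,]$ converge weakly to $f_x\,d\Phi$, with $|f_x|\le1$. The null trials imply $\E[GF]=0$, and $G$ is uniformly integrable. Hence
\begin{equation}\label{eq:limit}
\int f_x\,d\Phi=2p_x-1\quad(x=0,1),\qquad\sum_x\pi_x\int g\,f_x(g)\,d\Phi(g)=0 .
\end{equation}
As $\sigma\to\infty$, the right side of \eqref{eq:tanh}, viewed as a function of $g=G(y)$, tends to $0$ on $\{g<u\}$. It tends to $\sign\ell_x(g)$ on $\{g>u,\ \ell_x(g)\ne0\}$. Both convergences are locally uniform, so $f_x$ takes these values almost everywhere on these sets. In particular $u<\infty$, because $(p_0,p_1)\ne(1/2,1/2)$.

\subsection{The Limit Of PNS}

In the MaxEnt SCM, benefit and harm have probabilities
\[
\tfrac14\E\big[(1-F(0,Y))(1+F(1,Y))\big]\qquad\text{and}\qquad\tfrac14\E\big[(1+F(0,Y))(1-F(1,Y))\big].
\]
In the limit, the region $G<u$ contributes $\Phi(u)/4$ to each.

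Suppose $\alpha_1\ge\alpha_0$. Then $\ell_1\ge\ell_0$, and the two functions vanish together at no more than one point. For every other $g>u$, either $\ell_1(g)>0$ or $\ell_0(g)<0$. The region $G>u$ therefore contributes nothing to harm in the limit. If $\alpha_1<\alpha_0$, the same argument applies to benefit. In both cases the smaller of the two probabilities tends to $\Phi(u)/4$, so
\[
\mathrm{PNS}\to(p_1-p_0)_++\Phi(u)/4 .
\]

\subsection{Identifying $\Phi(u)$}

Call $s\in[0,1]$ \emph{feasible} if some functions $\tilde f_0,\tilde f_1$, bounded by $1$ in absolute value and vanishing below $\Phi^{-1}(s)$, satisfy \eqref{eq:limit}. The pair $f_0,f_1$ shows that $\Phi(u)$ is feasible. For any feasible $s$, \eqref{eq:limit} gives
\[
\sum_x\pi_x\int_u^\infty|\ell_x|\,d\Phi=\sum_x\pi_x\int\ell_xf_x\,d\Phi=\sum_x\pi_x\int\ell_x\tilde f_x\,d\Phi\le\sum_x\pi_x\int_{\Phi^{-1}(s)}^\infty|\ell_x|\,d\Phi .
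\]
Since $\sum_x\pi_x|\ell_x|>0$ almost everywhere, $s\le\Phi(u)$. Thus $\Phi(u)$ is the largest feasible value.

It remains to describe feasibility. Over the half-line above $\Phi^{-1}(s)$, the functions $(1\pm\tilde f_x)/2$ must have integrals
\[
m_x^+=p_x-s/2,\qquad m_x^-=1-p_x-s/2 .
\]
This is possible for both $x$ exactly when $s\le2q$. The integral of $g\,d\Phi$ over an upper tail of mass $m$ is $\Psi(m)$. The extreme values of $\int g\tilde f_x\,d\Phi$ arise by placing all of the positive mass, or all of the negative mass, in such a tail. This integral therefore ranges over the interval
\[
\big[\,\Psi(s)-2\Psi(m_x^-),\ \ 2\Psi(m_x^+)-\Psi(s)\,\big].
\]
The last equation in \eqref{eq:limit} can be met exactly when the $\pi$-average of these two intervals contains zero. That is condition \eqref{eq:iso}, so $\Phi(u)=s^*$.

Finally, take $s=q$. Then all $m_x^\pm$ lie in $[q/2,1-q/2]$. The function $\Psi$ is concave and symmetric about $1/2$, so $\Psi(m_x^\pm)\ge\Psi(q/2)\ge\Psi(q)/2$. Hence \eqref{eq:iso} holds, and $s^*\ge q$.

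\end{document}
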